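# Tight Approximation Guarantees for Distributionally Robust Covering Chance Constraints with Adjustable Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering problems with Wasserstein distributionally robust chance constraints (DRCCs) whose risk tolerances are decision variables with linear prices. With a prescribed tolerance, such problems admit no constant-factor approximation unless P = NP. With priced tolerances whose upper bounds are absent or slack, we show that the approximation threshold is exactly $e/(e-1)\approx1.582$, assuming P ≠ NP. This holds at every Wasserstein radius, for any number of joint DRCCs with right-hand side uncertainty and for one individual DRCC with left-hand side uncertainty. The lower bound comes from a theorem on the entire cost–risk frontier of a portfolio problem without side constraints. Suppose that cost $1$ and risk $\alpha$ are attainable. Then it is NP-hard to find a decision below any fixed nonincreasing curve $\phi<1$ with $\int_1^\infty\phi(\sigma)\sigma^{-2}d\sigma<\alpha$. At radius zero, one linear program gets below every such curve whose integral exceeds $\alpha$.

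## 1. Introduction

A chance constraint asks that a random system $T(\xi)x\ge q(\xi)$ hold with probability at least $1-\alpha$. Its distributionally robust version asks this of every distribution $f$ in an ambiguity set $\mathcal D$. A planner may know the price of unreliability better than the right value of $\alpha$. Zhang (2023) therefore lets the model choose the tolerances. With linear prices $p_\theta$, the problem is

$$
\begin{aligned}
z_0:=\min_{x\in\mathcal X,\ \alpha}\quad & c^\top x+\sum_{\theta=1}^\Theta p_\theta\alpha_\theta\\
\text{s.t.}\quad &\inf_{f\in\mathcal D_\theta}\mathbb P_f\big(T_\theta(\xi)x\ge q_\theta(\xi)\big)\ge1-\alpha_\theta,\quad 0\le\alpha_\theta\le\bar\alpha_\theta,\quad\theta=1,\dots,\Theta.
\end{aligned}\tag{1}
$$

Each $\mathcal D_\theta$ is a Wasserstein ball of radius $\epsilon\ge0$ around $N$ samples $\xi_\theta^1,\dots,\xi_\theta^N$. We omit $\theta$ when discussing one constraint. The data are rational and (1) is assumed feasible.

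We consider two types of uncertainty:

- With right-hand side (RHS) uncertainty, $T(\xi)=T\in\mathbb R^{m\times d}$ and $q(\xi)=\xi\in\mathbb R^m$. The constraint is *individual* if $m=1$ and *joint* otherwise.
- With left-hand side (LHS) uncertainty, there is one row, $T(\xi)=\xi^\top\bar A+\bar b^\top$, and $q(\xi)=q>0$.

Our algorithms use three assumptions. The first two define a *covering* problem.

- **A1** The set $\mathcal X\subseteq\mathbb R^d_+$ is a polyhedron with $\sigma\mathcal X\subseteq\mathcal X$ for all $\sigma\ge1$. Moreover, $c>0$ and $p_\theta>0$.
- **A2** The data $T_\theta(\xi^n_\theta)$ and $q_\theta(\xi_\theta^n)$ are nonnegative for every sample.
- **A3** Each cap $\bar\alpha_\theta$ is absent ($\bar\alpha_\theta=1$), is slack ($p_\theta\bar\alpha_\theta\ge2z_0$), or belongs to an individual RHS constraint.

The main LHS example is the *portfolio model*, which is also the LHS test problem of Zhang (2023). It has $\mathcal X=\mathbb R^d_+$ and the single constraint $\xi^\top x\ge1$, where $\xi$ holds the asset returns and the target is normalized to one.

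### 1.1. Motivation and Related Literature

Variable risk tolerances go back to Evers (1967). Rengarajan and Morton (2009) estimate the cost–risk frontier of a facility sizing problem. Shen (2014) and Elçi et al. (2018) derive integer programs for known discrete distributions, and Xie et al. (2022) optimize the tolerances in Bonferroni approximations. Under Wasserstein ambiguity, Zhang (2023) gives exact mixed-integer formulations for individual constraints. That paper also proves that exact optimization with several constraints is NP-hard, using balls of radius zero. It leaves open how well (1) can be solved in polynomial time.

For a prescribed tolerance, Xie (2021) and Chen et al. (2024) give exact formulations, which Ho-Nguyen et al. (2022) strengthen. Chen et al. (2023) show that three standard tractable approximations can be arbitrarily poor. Refined approximations appear in Jiang and Xie (2023), Chen and Jiang (2026), and Wang et al. (2026).

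The closest work is Xie and Ahmed (2020). They rule out constant factors for covering problems with a prescribed tolerance. They also scale the solution of a convex relaxation to obtain risk $\beta\alpha$ at $\beta/(\beta-1)$ times the optimal cost, and extend this approach to Wasserstein ambiguity.

We use their scaling idea together with the random threshold that Goemans introduced for prize-collecting problems (see Goemans 2009; Williamson and Shmoys 2011). At radius zero, our upper bound is a direct combination of these two ideas. What we add are relaxations that carry the Wasserstein term through this rounding without loss, and the matching lower bounds.

### 1.2. Main Contributions

Throughout, $\rho:=e/(e-1)$. The paper makes three contributions.

First, we prove that a single integral condition makes an entire cost–risk curve NP-hard to beat, already in the portfolio model (Theorem 1). At radius zero the condition is sharp (Theorem 4). It follows that the trade-off of Xie and Ahmed (2020) is optimal unless P = NP.

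Second, under A1–A3 and RHS uncertainty, one second-order cone program followed by a scaling approximates (1) within $\rho+\delta$, for any $\delta>0$. The factor does not depend on $N$, $d$, $m$, $\Theta$, or $\epsilon$. Every factor below $\rho$ is NP-hard to achieve (Theorem 2).

Third, under A1–A3 the same threshold holds for one LHS constraint (Theorem 3). Neither A3 nor, at a positive radius, the restriction to one LHS constraint can be dropped (Corollary 1 and Proposition 3).

Section 2 proves the hardness theorem and a scaling lemma. Sections 3 and 4 treat RHS and LHS uncertainty, and Section 5 concludes.

## 2. Wasserstein Ambiguity, Hardness, and Preliminary Results

### 2.1. Wasserstein Ambiguity

Fix $\kappa\in[1,\infty)$. The set $\mathcal D$ contains all distributions whose type-1 Wasserstein distance from the empirical distribution, measured in the $\ell_\kappa$ norm, is at most $\epsilon$. The support is unrestricted. Define the worst-case risk and the margin of sample $n$ by

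$$R(x):=\sup_{f\in\mathcal D}\mathbb P_f\big(T(\xi)x\not\ge q(\xi)\big),\qquad s_n(x):=\min_i\big(T(\xi^n)x-q(\xi^n)\big)_i .$$

Let $w(x)=1$ in the RHS case and $w(x)=\|\bar Ax\|_*$ in the LHS case, where $\|\cdot\|_*$ is the dual norm.

**Proposition 1** (adapted from Gao and Kleywegt 2023; Xie 2021; Chen et al. 2024). *If $\epsilon w(x)>0$, then*

$$R(x)=\min_{\lambda\ge0}\Big\{\epsilon w(x)\lambda+\frac1N\sum_{n=1}^N\big(1-\lambda s_n(x)^+\big)^+\Big\}.\tag{2}$$

*If $\epsilon w(x)=0$, then $R(x)$ is the fraction of samples with $s_n(x)<0$.*

The minimum in (2) is attained at $\lambda=0$ or at $\lambda=1/s_n(x)$ for some positive margin. In both cases of the proposition, every $r>0$ satisfies

$$\frac1N\#\{n:s_n(x)<0\}\ \le\ R(x)\ \le\ \frac{\epsilon w(x)}r+\frac1N\#\{n:s_n(x)<r\}.\tag{3}$$

### 2.2. NP-hardness of the Cost–Risk Frontier

**Theorem 1.** *Fix $\epsilon\ge0$, $\alpha\in(0,1)$, and a nonincreasing function $\phi:[0,\infty)\to[0,1)$ with*

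$$\int_1^\infty\phi(\sigma)\,\frac{d\sigma}{\sigma^2}<\alpha.\tag{4}$$

*For the portfolio model with equal costs and sample returns in $[0,2]$, it is NP-hard to distinguish between the following cases.*

- *YES: some $x\ge0$ has $c^\top x=1$ and $R(x)\le\alpha$.*
- *NO: every $x\ge0$ has $R(x)\ge\phi(c^\top x)$.*

We reduce from Label Cover. An instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_{uv}:\Sigma\to\Gamma$ for $uv\in E$. Its value is the largest fraction of edges with $\pi_{uv}(a(u))=b(v)$, over all labelings $a:U\to\Sigma$ and $b:V\to\Gamma$. For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\eta$ (Arora et al. 1998; Raz 1998; see Feige 1998 for biregularity).

The next lemma builds a market in which a perfect labeling gives an all-or-nothing return. Without a good labeling, no portfolio is likely to earn noticeably more than the mean of that return.

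**Lemma 1.** *Let $1/\delta\ge2$ be an integer. Let $\mu$ be a random variable on $\{0,\delta,\dots,1\}$ whose probabilities are multiples of $\delta$. There are $\eta>0$ and a polynomial-time map from Label Cover instances over fixed alphabets to the following objects: a vector $c>0$ with equal entries, and a joint distribution of $(\mu,\xi)$ that is uniform on an explicit list. Here $\xi\in[0,1]^d$, and $\xi=0$ whenever $\mu=0$. Moreover:*

*(i) If the value is $1$, some $x^*\in\{0,1\}^d$ has $c^\top x^*=1$, $\xi^\top x^*\in\{0,1\}$, and $\mathbb P(\xi^\top x^*=1)=\mathbb E\mu$.*

*(ii) If the value is at most $\eta$, then $\mathbb P(\xi^\top x\ge\mu+\delta\mid\mu)\le\delta$ for every $x\ge0$ with $c^\top x\le1$.*

Nothing bounds the holdings $x$, so a portfolio may place very large weights on a few assets. We control this with many widely separated scales. We also use tuples of vertices, in the spirit of fortification (Moshkovitz 2014), so that a portfolio cannot favor particular vertices of $V$.

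**Proof of Lemma 1:** Set $J=\lceil15/\delta^3\rceil$, $k=J^{2J}$, and $\eta=J^{-4J}$.

*Construction.* There is one asset for each pair $(\mathbf u,\mathbf a)\in U^k\times\Sigma^k$, with cost $|U|^{-k}$. Given $\mu$, generate a scenario as follows.

1. Independently draw a uniform $v\in V$, a uniform $j\in\{1,\dots,J\}$, and a set $S\subseteq\Gamma$ that contains each label independently with probability $\mu$. Put $L=J^{2j-1}$.
2. Given $v$, draw $L$ independent *probes*. A probe is a pair $(\mathbf u,i)$, where $i$ is uniform in $\{1,\dots,k\}$, $u_i$ is a uniform neighbor of $v$, and the other coordinates of $\mathbf u$ are independent and uniform in $U$.
3. Define $\xi$ by letting $\xi^\top x$ be the average over the $L$ probes of

$$\sum_{\mathbf a\in\Sigma^k:\ \pi_{u_iv}(a_i)\in S}x_{\mathbf u,\mathbf a}.\tag{5}$$

Then $\xi\in[0,1]^d$, and $\mu=0$ gives $\xi=0$. We may always draw $J^{2J-1}$ probes and use only the first $L$. The whole experiment, including $\mu$ and $S$, then consists of a constant number of independent uniform choices from sets of polynomial size. Listing its outcomes takes polynomial time.

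By biregularity, the tuple $\mathbf u$ of a probe is uniform in $U^k$ and independent of $i$. Given $(\mathbf u,i)$, the vertex $v$ is a uniform neighbor of $u_i$.

*Proof of (i).* Let $(a,b)$ satisfy every edge. Set $x^*_{\mathbf u,\mathbf a}=1$ exactly when $\mathbf a=(a(u_1),\dots,a(u_k))$. The cost is one. For every probe, (5) equals one if $b(v)\in S$ and zero otherwise.

*Proof of (ii).* Fix $\mu$ and $x$. Let $h(\mathbf u)=\sum_{\mathbf a}x_{\mathbf u,\mathbf a}$, so that $\mathbb Eh=c^\top x\le1$. At scale $j$, call a probe *light* if $h(\mathbf u)\le J^{2j-2}$, *heavy* if $h(\mathbf u)>J^{2j}$, and *medium* otherwise.

By Markov's inequality, a heavy probe occurs with probability at most $LJ^{-2j}=1/J$.

Let $Y'$ be the contribution of the medium probes to $\xi^\top x$. The medium ranges of different scales are disjoint, so

$$\mathbb EY'\le\frac1J\sum_{j=1}^J\mathbb E\big[h\,\mathbb I(J^{2j-2}<h\le J^{2j})\big]\le\frac1J .$$

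Let $Y$ be the contribution of the light probes. Fix $j$, and put $M=J^{2j-2}$ and $\tilde h=h\,\mathbb I(h\le M)$. Then $\mathbb E\tilde h^2\le M$. For $b\in\Gamma$, define

$$\nu_v(b)=\mathbb E\Big[\mathbb I(h(\mathbf u)\le M)\sum_{\mathbf a:\ \pi_{u_iv}(a_i)=b}x_{\mathbf u,\mathbf a}\ \Big|\ v\Big].$$

We have $\mathbb E[Y\mid v,S]=\nu_v(S)$ and $\nu_v(\Gamma)=\mathbb E[\tilde h\mid v]\le M$. Hence $\mathbb EY=\mu\,\mathbb E\tilde h\le\mu$. Conditioning first on $(v,S)$ and then on $v$ gives

$$\operatorname{Var}Y\le\frac ML+\mathbb E\sum_{b\in\Gamma}\nu_v(b)^2+\operatorname{Var}\nu_v(\Gamma).\tag{6}$$

For the second term, let $b(v)$ maximize $\nu_v(b)$. Conditioning on $(\mathbf u,i)$ yields

$$\mathbb E\,\nu_v(b(v))\le M\,\mathbb E_u\max_{a\in\Sigma}\mathbb P\big(\pi_{uv}(a)=b(v)\mid u\big)\le M\eta,$$

because the maximizing labels form a labeling of $U$. Since $\sum_b\nu_v(b)^2\le M\nu_v(b(v))$, the second term is at most $M^2\eta$.

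For the third term, let $\tilde h_i(u)=\mathbb E[\tilde h(\mathbf u)\mid u_i=u]$ with $\mathbf u$ uniform. After centering, the functions $\tilde h_i(u_i)$ are the projections of $\tilde h$ onto mutually orthogonal subspaces. Thus $\sum_i\operatorname{Var}\tilde h_i\le\operatorname{Var}\tilde h\le M$. We also have

$$\nu_v(\Gamma)=\frac1k\sum_{i=1}^k\mathbb E[\tilde h_i(u)\mid v],$$

where $u$ is a uniform neighbor of $v$. By Jensen's inequality, the third term is at most $M/k$.

Each term in (6) is therefore at most $1/J$. Applying Markov's inequality to $Y'$, and Chebyshev's inequality to $Y$ at each scale, we obtain

$$\mathbb P(\xi^\top x\ge\mu+\delta)\le\frac1J+\mathbb P\Big(Y'\ge\frac\delta2\Big)+\mathbb P\Big(Y\ge\mu+\frac\delta2\Big)\le\frac1J+\frac2{J\delta}+\frac{12}{J\delta^2}\le\delta.\qquad\square$$

**Proof of Theorem 1:** Let $\psi(\tau)=\phi(1/\tau)$ for $\tau>0$. This function is nondecreasing, and $\int_0^1\psi(\tau)d\tau<\alpha$ by (4).

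Take an integer $1/\delta$ with $\phi(0)\le(1-\delta)^2$. For $0\le i<1/\delta$, let $F_i$ be $\psi((i+4)\delta)/(1-\delta)$ rounded up to a multiple of $\delta$. These numbers are nondecreasing and less than one. Define $\mu$ by $\mathbb P(\mu\le i\delta)=F_i$ and $\mathbb P(\mu\le1)=1$. Then

$$1-\mathbb E\mu=\delta\sum_{i<1/\delta}F_i\ \longrightarrow\ \int_0^1\psi(\tau)\,d\tau\qquad\text{as }\delta\to0.$$

Fix $\delta$ so small that $\delta+1-\mathbb E\mu\le\alpha$. Apply Lemma 1, and use the listed vectors $(1+\delta)\xi$ as the samples. Finally, replace each of the $d$ assets by $t$ identical copies, where $t$ is the least positive integer with $\epsilon d\,t^{-1/\kappa}\le\delta^2$. The instance has polynomial size.

Suppose the Label Cover value is $1$. Spread $x^*$ evenly over the copies. The resulting portfolio has cost one and dual norm at most $d\,t^{-1/\kappa}$. A fraction $\mathbb E\mu$ of the samples has margin $\delta$. By (3) with $r=\delta$, its risk is at most $\delta+1-\mathbb E\mu\le\alpha$.

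Suppose the value is at most $\eta$. By (3), it suffices to bound the fraction of violated samples from below. Merging copies changes neither this fraction nor the cost. The portfolio $x=0$ violates every sample, so let $x\ne0$ and put $\tau=1/c^\top x$. By Lemma 1(ii), given $\mu$, with probability at least $1-\delta$,

$$(1+\delta)\,\xi^\top(\tau x)<(1+\delta)(\mu+\delta)\le\mu+3\delta.$$

If also $\mu+3\delta\le\tau$, the sample is violated. There are three cases.

- If $\tau\ge1+3\delta$, the violated fraction is at least $1-\delta\ge\psi(\tau)$.
- If $(i+3)\delta\le\tau<(i+4)\delta$ with $0\le i<1/\delta$, it is at least $(1-\delta)F_i\ge\psi(\tau)$.
- If $\tau<3\delta$, the samples with $\mu=0$ have zero return, so it is at least $F_0\ge\psi(\tau)$.

Since $\psi(\tau)=\phi(c^\top x)$, we are in the NO case. $\square$

**Corollary 1.** *Fix $\epsilon\ge0$, $\alpha\in(0,1)$, $\beta\in[1,1/\alpha)$, and $1\le\bar\sigma<\beta/(\beta-1)$, where the last bound is infinite for $\beta=1$. Given a portfolio instance in which cost $1$ and risk $\alpha$ are attainable, it is NP-hard to find $x$ with $c^\top x\le\bar\sigma$ and $R(x)\le\beta\alpha$.*

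**Proof of Corollary 1:** Let $\phi=\beta\alpha+\delta$ on $[0,\bar\sigma]$ and $\phi=0$ elsewhere. For small $\delta>0$, we have $\phi<1$ and $(\beta\alpha+\delta)(1-1/\bar\sigma)<\alpha$. Apply Theorem 1. $\square$

This matches the guarantee of Xie and Ahmed (2020). Taking $\beta=1$ and $p=1$ also shows that (1) has no constant-factor approximation under a binding cap, unless P = NP.

### 2.3. Preliminary Results for the Algorithms

We first remove the caps. For an individual RHS constraint, a cap $\bar\alpha<1$ is equivalent to $Tx\ge t_{\bar\alpha}$. Here $t_{\bar\alpha}\ge0$ is the worst-case value-at-risk, which is computed by water-filling (Zhang 2023, Section 2.2). Adding this inequality to $\mathcal X$ preserves A1.

Slack caps can be dropped, because every solution of value at most $2z_0$ satisfies them. Under A3 it thus suffices to approximate, within a factor of at most two, the minimum over $\mathcal X$ of

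$$Z(x):=c^\top x+\sum_\theta p_\theta R_\theta(x).$$

From now on, $z_0$ denotes this minimum in the algorithmic proofs.

**Lemma 2.** *Assume A1. Let $x\in\mathcal X$, $b_\theta\ge0$, and $y_{\theta n}\in[0,1]$ satisfy*

$$R_\theta(\sigma x)\le\sigma b_\theta+\frac1N\#\{n:y_{\theta n}<1/\sigma\}\qquad\text{for all }\theta\text{ and }\sigma\in[1,e].\tag{7}$$

*Then some $\sigma\in[1,e]$, equal to $1$ or to one of the numbers $1/y_{\theta n}$, satisfies*

$$Z(\sigma x)\le\rho\Big[c^\top x+\sum_\theta p_\theta\Big(b_\theta+\frac1N\sum_n(1-y_{\theta n})\Big)\Big].$$

**Proof of Lemma 2:** Let $1/\sigma$ be uniform on $[1/e,1]$. Then $\mathbb E\sigma=\rho$ and $\mathbb P(y<1/\sigma)\le\rho(1-y)$ for $y\in[0,1]$. So the upper bound on $Z(\sigma x)$ given by (7) has expectation at most the claimed value. That upper bound is right-continuous in $\sigma$ and nondecreasing between the points $1/y_{\theta n}$. Its minimum is therefore attained at one of the listed values. $\square$

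**Remark 1.** We treat the convex programs below as solved exactly. Their numerical errors can be absorbed into $\delta$ for two reasons.

First, the optimum is at most $\bar z:=\min_{\mathcal X}c^\top x+\sum_\theta p_\theta$. We may thus restrict $x$ to the polytope $c^\top x\le2\bar z$, and $\lambda$ in (8) to $[0,1/\epsilon]$.

Second, $R(x)<1$ forces a row of $T(\xi^n)x$ to be at least $\epsilon$ (RHS) or $q$ (LHS). This gives a positive lower bound on $z_0$ of polynomial bit size. The exception is the RHS case with $\epsilon=0$, where the program is linear.

## 3. Covering DRCCs with Right-Hand Side Uncertainty

### 3.1. A Conic Relaxation and the Approximation Threshold

In (2), sample $n$ contributes $1-y_n$, where either $y_n=0$ or $\lambda(T_ix-\xi^n_i)\ge y_n$ for all rows $i$. For $\epsilon>0$, we relax this disjunction to rotated second-order cones:

$$
\begin{aligned}
z^c:=\min_{x\in\mathcal X,\ \lambda\ge0,\ y}\quad&c^\top x+\sum_\theta p_\theta\Big(\epsilon\lambda_\theta+\frac1N\sum_n(1-y_{\theta n})\Big)\\
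\text{s.t.}\quad&\lambda_\theta\big(T_{\theta i}x-\xi^n_{\theta i}\,y_{\theta n}\big)\ge y_{\theta n}^2&&\forall\,\theta,i,n,\\
&T_{\theta i}x\ge\xi^n_{\theta i}\,y_{\theta n},\quad0\le y_{\theta n}\le1&&\forall\,\theta,i,n.
\end{aligned}\tag{8}
$$

For $\epsilon=0$, delete $\lambda$ and the quadratic constraints. The formulation has no binary variables and no big-M constants.

**Theorem 2.** *Consider (1) with RHS uncertainty.*

*(i) Under A1–A3, for any number of individual or joint constraints and any $\epsilon\ge0$, a feasible solution of value at most $(\rho+\delta)z_0$ can be found in time polynomial in the input size and $1/\delta$.*

*(ii) Fix $\epsilon\ge0$ and $\bar\alpha\in(0,1]$. Approximation within any constant factor below $\rho$ is NP-hard, even for covering instances with $\mathcal X=\mathbb R^d_+$, individual constraints, and all caps equal to $\bar\alpha$.*

**Proof of Theorem 2:** (i) Suppose first that $\epsilon>0$.

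We show that $z^c\le z_0$. Given $x\in\mathcal X$, choose for each constraint a minimizer $\lambda$ of (2), and set $y_n=\min\{1,\lambda s_n(x)^+\}$. The objective of (8) then equals $Z(x)$. If $y_n=0$, the constraints hold because $Tx\ge0$. If $y_n>0$, then $\lambda>0$, and $\xi^n\ge0$ gives

$$\lambda(T_ix-\xi_i^ny_n)\ge\lambda s_n(x)\ge y_n\ge y_n^2.$$

Now let $(x,\lambda,y)$ solve (8), and let $\sigma\ge1$. If $y_n\ge1/\sigma$, then $\lambda>0$, and every row satisfies

$$\sigma T_ix-\xi_i^n\ \ge\ (\sigma y_n-1)\xi_i^n+\frac{\sigma y_n^2}\lambda\ \ge\ \frac1{\sigma\lambda}.$$

Thus (3) with $r=1/(\sigma\lambda)$ gives (7) with $b=\epsilon\lambda$. If $\lambda=0$, then $y=0$ and (7) is trivial. Lemma 2 yields $Z(\sigma x)\le\rho z^c\le\rho z_0$.

For $\epsilon=0$, the choice $y_n=\mathbb I(s_n(x)\ge0)$ shows $z^c\le z_0$. In a solution of (8), $y_n\ge1/\sigma$ implies $s_n(\sigma x)\ge0$. Hence (7) holds with $b=0$, and Lemma 2 applies again.

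(ii) For an integer $p\ge3$ and a small rational $\delta>0$, let

$$\phi(\sigma)=\frac{(e-\sigma)^+}p,\qquad\alpha=\frac{e-2+\delta}p.\tag{9}$$

Condition (4) holds because $\int_1^e(e-\sigma)\sigma^{-2}d\sigma=e-2$. Take the instance of Theorem 1 at radius zero, and denote its return vectors by $a_1,\dots,a_\Theta$.

Fix positive integers $N\ge2/\bar\alpha$ and $B\ge\epsilon pN/\delta^2$. For each $\theta$, create an individual DRCC with $T_\theta=B(a_\theta+\delta c)^\top$ and price $p_\theta=pN/\Theta$. One of its $N$ samples equals $B$ and the others equal $0$.

In the YES case, (3) with $r=B\delta$ gives

$$R_\theta(x)\le\frac\delta{pN}+\frac{\mathbb I(a_\theta^\top x<1)}N\le\bar\alpha.$$

So $x$ is feasible, with $Z(x)\le1+\delta+p\alpha=e-1+2\delta$.

In the NO case, take any $x\ge0$ with $\sigma:=c^\top x<e$, and put $x'=x/(1-e\delta)$. If $a_\theta^\top x'<1$, then $T_\theta x<B$ and $R_\theta(x)\ge1/N$. Therefore

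$$Z(x)\ge\sigma+p\,\phi\Big(\frac\sigma{1-e\delta}\Big)=\sigma+\Big(e-\frac\sigma{1-e\delta}\Big)^+\ge e(1-e\delta).$$

The same bound is trivial when $c^\top x\ge e$. The ratio between the two cases tends to $\rho$ as $\delta\to0$. $\square$

### 3.2. Identity Technology Matrix

The lower bound uses a general matrix $T$. It disappears for facility sizing, where one joint constraint asks for $x\ge\xi$. At radius zero, this priced problem is the selection problem of Balinski (1970) and Rhys (1970). Kılınç-Karzan et al. (2022) study the submodularity behind it. The next result carries that structure over to a positive radius.

**Proposition 2.** *Assume A1–A3, and let $\Theta=1$, $T=I$, $\mathcal X=\mathbb R_+^m$, and $\epsilon>0$. Then (1) has a fully polynomial-time approximation scheme.*

**Proof of Proposition 2:** Let $G_x(s)$ be the fraction of samples with $s_n(x)<s$. At $\lambda=1/r$, the expression in (2) equals

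$$H_x(r):=\frac1r\Big(\epsilon+\int_0^rG_x(s)\,ds\Big).$$

With $K=\lceil1/\delta\rceil$, put $\bar H_x(r)=\epsilon/r+K^{-1}\sum_{j=1}^KG_x(jr/K)$. Since $G_x$ is nondecreasing,

$$R(x)\le H_x(r)\le\bar H_x(r)\le H_x(r)+G_x(r)/K.$$

Let $x^*$ be optimal. If $R(x^*)=1$, then $x=0$ is optimal. Otherwise $R(x^*)=H_{x^*}(r^*)$ for some $r^*\in[\epsilon,\,p/\min_ic_i]$. The left derivative of $H_{x^*}$ at this minimizer is nonpositive, which gives $G_{x^*}(r^*)\le R(x^*)$. Rounding $r^*$ down to a point $r$ of the grid $\{\epsilon(1+\delta)^j:j\ge0\}$ gives $\bar H_{x^*}(r)\le(1+\delta)^2R(x^*)$.

It remains to minimize $c^\top x+p\bar H_x(r)$ for each of the polynomially many grid points in this range. Up to a constant, this objective charges $p/(KN)$ for each vector $\xi^n+(jr/K)\mathbf 1$ that $x$ fails to dominate. Split each axis at the coordinates of these vectors. Dominating a vector requires buying all intervals below its coordinates, at $c_i$ per unit length on axis $i$. This is a selection problem, which one minimum cut solves. $\square$

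## 4. Covering DRCCs with Left-Hand Side Uncertainty

### 4.1. The Approximation Threshold

The term $w(x)\lambda$ in (2) is now nonconvex. With one constraint, we can search over $r=1/\lambda$. For $r>0$, define the convex function

$$\Lambda_r(x):=\frac{\epsilon w(x)}r+\frac1N\sum_{n=1}^N\Big(1-\frac{T(\xi^n)x}{q+r}\Big)^+ .$$

**Theorem 3.** *Consider (1) with LHS uncertainty and $\Theta=1$.*

*(i) Under A1–A3, for any $\epsilon\ge0$, a feasible solution of value at most $(\rho+\delta)z_0$ can be found in time polynomial in the input size and $1/\delta$.*

*(ii) Fix $\epsilon\ge0$ and $\bar\alpha\in(0,1]$. Approximation within any constant factor below $\rho$ is NP-hard, even for the portfolio model with equal costs, returns in $[0,2]$, and a slack cap $\bar\alpha$.*

**Proof of Theorem 3:** (i) Let $\delta\le1$. Compute $\bar r$ of polynomial bit size that bounds $\delta q+2T(\xi^n)x$ and $2\epsilon w(x)/\delta$, for all $n$ and all $x\in\mathcal X$ with $c^\top x\le\bar z$. Let $\mathcal G$ consist of the numbers $\delta q(1+\delta)^j$, $j\ge0$, up to the first that exceeds $\bar r$. This grid has polynomial size.

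Let $x^*$ minimize $Z$. We claim that some $r\in\mathcal G$ satisfies

$$\Lambda_r\big((1+\delta)x^*\big)\le(1+\delta)R(x^*).\tag{10}$$

If $\epsilon w(x^*)=0$, take $r=\delta q$. A violated sample then contributes at most $1/N$ by A2, and the other samples contribute zero.

If $R(x^*)=1$, take the largest grid point. The two terms of $\Lambda_r$ are then at most $\delta$ and $1$.

Otherwise (2) is minimized at $\lambda=1/r_0$, where $r_0$ is one of the margins. For every $a\ge0$,

$$\Big(1-\frac a{q+r_0}\Big)^+\le\Big(1-\frac{(a-q)^+}{r_0}\Big)^+ .$$

Hence $\Lambda_{r_0}(x^*)\le R(x^*)$. Put $r_1=\delta q+(1+\delta)r_0$. Since $q+r_1=(1+\delta)(q+r_0)$, we have $\Lambda_{r_1}((1+\delta)x^*)\le\Lambda_{r_0}(x^*)$. Rounding $r_1$ down to $\mathcal G$ multiplies the first term by at most $1+\delta$ and does not increase the second. This proves (10).

Now minimize $c^\top x+p\Lambda_r(x)$ over $x\in\mathcal X$ and $r\in\mathcal G$. By (10), the minimum is at most $(1+\delta)z_0$. At a minimizer, set

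$$b=\frac{\epsilon w(x)}r,\qquad y_n=\min\Big\{1,\frac{T(\xi^n)x}{q+r}\Big\}.$$

If $y_n\ge1/\sigma$, then $s_n(\sigma x)\ge r$. Since $w(\sigma x)=\sigma w(x)$, inequality (3) gives (7). Lemma 2 yields $Z(\sigma x)\le\rho(1+\delta)z_0$, and we rescale $\delta$.

(ii) Apply Theorem 1 with (9) and an integer $p\ge4/\bar\alpha$. In the YES case, $\alpha\le\bar\alpha$ and $z_0\le1+p\alpha=e-1+\delta\le2$, so the cap is slack. In the NO case, every $x$ has $Z(x)\ge c^\top x+(e-c^\top x)^+\ge e$. For small $\delta$, an algorithm with a factor below $\rho$ therefore finds a solution of value less than $e$ exactly in the YES case. $\square$

### 4.2. The Whole Frontier at Radius Zero

At radius zero, condition (4) marks the exact boundary of what can be computed.

**Theorem 4.** *Assume A1–A2, one LHS constraint, and $\epsilon=0$. Suppose that some $x^*\in\mathcal X$ has $c^\top x^*\le1$ and $R(x^*)\le\alpha$. One linear program yields $x\in\mathcal X$ with*

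$$c^\top x\le1\qquad\text{and}\qquad\int_1^\infty R(\sigma x)\,\frac{d\sigma}{\sigma^2}\le\alpha.\tag{11}$$

*From $x$ one obtains a list of at most $N+1$ decisions in $\mathcal X$ with the following property. For every nonincreasing $\phi$ with $\int_1^\infty\phi(\sigma)\sigma^{-2}d\sigma>\alpha$, some $x'$ on the list has $R(x')<\phi(c^\top x')$.*

**Proof of Theorem 4:** Substituting $\tau=1/\sigma$ shows that the integral in (11) equals $N^{-1}\sum_n(1-T(\xi^n)x/q)^+$. Minimize this function over $x\in\mathcal X$ with $c^\top x\le1$. Its value at $x^*$ is at most $\alpha$, which gives (11).

Hence $R(\sigma x)<\phi(\sigma)$ for some $\sigma\ge1$. The function $R(\sigma x)$ is a right-continuous step function of $\sigma$, and $\phi$ is nonincreasing. We may thus take $\sigma$ to be $1$ or one of the breakpoints $q/(T(\xi^n)x)\ge1$. Finally, $\phi(\sigma)\le\phi(\sigma c^\top x)$. $\square$

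Zhang (2023) allows a general increasing risk cost $g(\alpha)$. Theorems 1 and 4 determine how the threshold depends on $g$ within the power family.

**Corollary 2.** *Fix a rational $\gamma>0$. Consider the portfolio model with $\epsilon=0$, no cap, and objective $c^\top x+p\alpha^\gamma$. Define*

$$I(t)=\int_t^1\Big(1-\frac t\tau\Big)^{1/\gamma}d\tau,\qquad\frac1{\rho_\gamma}=\inf_{0<t\le1}\big\{t+I(t)^\gamma\big\}.$$

*Every factor above $\rho_\gamma$ is achievable in polynomial time, and every factor below it is NP-hard to achieve.*

For example, $\rho_1=e/(e-1)$ and $\rho_2\approx1.92$.

**Proof of Corollary 2:** Let an optimal solution have risk $\alpha$. If $\alpha=1$, then $x=0$ is optimal. Otherwise, by Remark 1, a geometric grid of polynomial size contains a budget $C$ between its cost and $1+\delta$ times its cost. Apply Theorem 4 with cost vector $c/C$, and let

$$W=\min_{\sigma\ge1}\{\sigma C+pR(\sigma x)^\gamma\},\qquad t=C/W.$$

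For $\tau\in[t,1]$ we have $pR(x/\tau)^\gamma\ge W(1-t/\tau)$. Then (11) gives $p\alpha^\gamma\ge WI(t)^\gamma$. It follows that $C+p\alpha^\gamma\ge W/\rho_\gamma$, which proves the upper bound.

Conversely, fix $t\in(0,1]$, put $W=1/t$, and take an integer $p>W$. Apply Theorem 1 to $\phi(\sigma)=((W-\sigma)^+/p)^{1/\gamma}$. Its integral in (4) is $(W/p)^{1/\gamma}I(t)$, and we take $\alpha$ slightly larger. In the NO case the optimum is at least $W$. In the YES case it is at most $1+p\alpha^\gamma$, which is arbitrarily close to $W(t+I(t)^\gamma)$. $\square$

### 4.3. Several Constraints

At radius zero, Theorem 3(i) extends to any number of LHS constraints, since its proof then uses only $r_\theta=\delta q_\theta$. A positive radius changes this.

**Proposition 3.** *Fix $\epsilon>0$. With $\Theta$ part of the input, problem (1) with LHS uncertainty is NP-hard to approximate within any constant factor, even under A1–A2 and without caps.*

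**Proof of Proposition 3:** Consider an inconsistent system of rational equations $a_\theta^\top y=b_\theta$, $\theta=1,\dots,\Theta$. It is NP-hard to approximate the least number $k^*\ge1$ of violated equations within any constant (Arora et al. 1997).

Standard size bounds for linear programs give $\Delta\in(0,1)$, of polynomial bit size, with two properties. Some optimal $y^*$ has $\|y^*\|_1\le1/\Delta$. Also, no inconsistent subsystem has a point with all residuals at most $\Delta$ in absolute value. Thus every $y$ has at least $k^*$ residuals exceeding $\Delta$.

Use variables $x=(x_0,x^+,x^-)\ge0$, each with cost $\Delta$. Constraint $\theta$ has price one, a scalar $\xi$ with the single sample $0$, and reads

$$x_0+\xi\cdot\frac{a_\theta^\top(x^+-x^-)-b_\theta x_0}{\epsilon\Delta}\ge1.$$

Setting $x_0=1$ and splitting $y^*$ into its positive and negative parts gives value at most $k^*+2$.

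Conversely, if $x_0<1$, all risks equal one. If $x_0\ge1$, put $y=(x^+-x^-)/x_0$. Each residual exceeding $\Delta$ gives $\epsilon w_\theta(x)>x_0$, while the margin is $x_0-1$. Then $R_\theta(x)=1$ by (2). Hence $k^*\le z_0\le3k^*$. $\square$

## 5. Conclusions

We determined the approximability of covering DRCCs with linearly priced risk tolerances. Under A1–A3, and assuming P ≠ NP, the threshold is $e/(e-1)$ at every radius, for any number of RHS constraints and for one LHS constraint. For the portfolio model, pricing the tolerance thus turns a problem with no constant-factor approximation into one that convex optimization approximates as well as any polynomial-time method can in the worst case.

The lower bound for the whole frontier holds at every radius. Its full converse, and the thresholds for nonlinear risk costs, are proved here only at radius zero. Their exact form at a positive radius remains open.
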